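# A Short Proof that Safe Q-Learning with Optimal Action Masks Converges

Claude

*Autonomous unpublished manuscript*

## Abstract

Safety-first reinforcement learning seeks the highest return among the policies least likely to reach an unsafe state. The main theorem of Fan et al. (2025) asserts that Q-learning with learned action masks solves this problem in tabular MDPs. The difficulty is that the safety update is undiscounted, so its Bellman equation can have many solutions. We give a short, self-contained proof based on two observations. First, the upper and lower limits of a running average obey a *Fatou inequality*. Second, the states where the learner most overestimates its risk would form a *trap*, inside which its estimates never leave their initial value of zero. The proof uses no differential equation, weighted norm, auxiliary MDP or induction over shrinking error bounds. Its only outside ingredients are martingale convergence and the contraction principle. We also show why the theorem's step-size condition must be read separately for each state-action pair.

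## 1. Introduction

When a single failure is unacceptable, it is natural to minimize the probability of failure first and to consider reward only afterwards. Fan et al. (2025) call this objective MAXSAFE. Their algorithm learns a table $\psi_t$ of unsafe probabilities, masks the actions that are not nearly the safest, and learns a table $Q_t$ of returns over the remaining actions. Their Theorem 4.4 states that both tables converge to their optimal values and that the learned policy becomes optimal.

There are two existing approaches to such a result. The first, taken by Fan et al., combines undiscounted dynamic programming with the ordinary differential equation (ODE) method for nonexpansive maps, and then invokes the convergence of discounted Q-learning. The second transforms the model into a stochastic shortest path problem with a unique fixed point and applies a general theorem on asynchronous stochastic approximation. In both, much of the work is done inside substantial cited theorems.

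In this work, we take upper and lower limits of the iterates at the outset. One scalar lemma (Lemma 4.1) turns each learning rule into two inequalities between these limits. For $\psi_t$, a maximum principle then identifies the limit (Theorem 4.2). For $Q_t$, the same lemma shows that the limiting error $e$ satisfies $e\le\gamma e$ (Theorem 4.3). The proof covers every finite MDP with absorbing unsafe states, and it allows history-dependent exploration and random step sizes. It uses no lemma of Fan et al.

Two points in the original statement need to be made precise.

- **Step sizes.** As usual in Q-learning, the step sizes must sum to infinity over the visits to *each* pair. If only their total diverges, the statement is false (Appendix A).
- **Ties.** We prove that the learned policy is exactly optimal from some time on. It is eventually constant when the optimal actions are unique. With ties, it can switch between optimal policies forever.

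## 2. Related Work

**The ODE Argument.** Fan et al. (2025) use a value-iteration theorem from Puterman (1994) and a theorem on nonexpansive maps from Borkar (2008). As they quote it, the latter concerns synchronous updates and gives convergence to *some* fixed point. They identify that point with the limit of the ODE started at zero, and this step needs a further argument. For the identity map with independent $\pm1$ noise, for example, the ODE is constant while the iterates have a random limit. The trap argument in Appendix B.3 supplies the identification.

**Stochastic Shortest Paths and Reachability.** The simplest complete alternative that we know can be assembled from earlier work as follows.

1. Check that the zero-risk entries stay at zero, and merge the zero-risk states into a terminal state, as Bertsekas & Yu (2013) do for nonnegative costs.
2. Prove that the reduced operator has a unique fixed point, or that it contracts in a weighted norm.
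3. Apply a theorem of Tsitsiklis (1994), whose proof passes through an infinite sequence of shrinking bounds and controls the noise at each stage.
4. Apply a convergence theorem again to $Q_t$, allowing for the initially incorrect masks.

Our proof omits the reduction, and it replaces both convergence theorems by Lemma 4.1. Chang & Bansal (2026) carry out the weighted-norm argument for maximal reachability in MDPs without nonterminal end components. Baldan et al. (2025) and Xuan & Wang (2026) handle multiple fixed points with different algorithms, based on damping and clamping respectively.

**Lexicographic RL.** Restricting the agent to the safest actions appears in Bozkurt et al. (2021). Skalse et al. (2022) prove convergence of Q-learning with tolerance-based masks when all objectives are discounted or all policies terminate. Neither is assumed here.

**Sources of Our Techniques.** Comparing upper and lower limits through a monotone equation is the method of half-relaxed limits (Barles & Perthame, 1987; Barles & Souganidis, 1991). Examining the set of maximizers is the classical uniqueness argument for reachability equations (Baier & Katoen, 2008, Chapter 10). Adding the tail of the noise series to an iterate is a standard device (Kushner & Yin, 2003). Regehr & Ayoub (2021), following Watkins & Dayan (1992), already reduce the randomness in discounted Q-learning to the sampled transitions, using an auxiliary action-replay MDP. Lemma 3.1 is a routine verification argument. Our contribution is to combine these ideas into one direct proof for both updates.

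## 3. Preliminaries

Consider an MDP with finite state and action sets $\mathcal S$ and $\mathcal A$, kernel $P$, reward $r$, discount $\gamma\in(0,1)$ and initial distribution $\rho$. The unsafe set $\mathcal S_u$ is absorbing: $P(\mathcal S_u\mid s,a)=1$ for all $s\in\mathcal S_u$ and all $a$. For $f:\mathcal S\to\mathbb R$, write
$$Pf(s,a):=\sum_{y}P(y\mid s,a)f(y).$$

Policies may be randomized and history-dependent, and $(S_n,A_n)_{n\ge0}$ denotes a trajectory of a policy. Let $h^\pi(s)$ be the probability that $\pi$ ever visits $\mathcal S_u$ when started at $s$. Let $\psi^\pi(s,a)$ be the same probability when the first action is $a$. This is the state-action reachability estimation function (SA-REF). The MAXSAFE problem is
$$\max_\pi\ \mathbb E^\pi_\rho\sum_{n\ge0}\gamma^n r(S_n,A_n)\qquad\text{s.t.}\quad \pi\in\arg\min_\mu\ \mathbb E_{s\sim\rho}\,h^\mu(s).\tag{1}$$

Set $\zeta:=\inf_\pi h^\pi$ and $\psi^*:=\inf_\pi\psi^\pi$, pointwise. Then
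$$\psi^*=P\zeta,\qquad \zeta(s)=\min_a\psi^*(s,a).\tag{2}$$
The first identity follows by conditioning on the first successor, since the continuation can be chosen arbitrarily close to optimal for each successor separately. On $\mathcal S_u$ both sides equal $1$. The second follows by conditioning on the first action.

The optimal action mask is
$$\mathcal C_\zeta(s):=\{a:\psi^*(s,a)=\zeta(s)\}.$$
Define $Q^*_\zeta$ and $V^*$ by
$$Q^*_\zeta=r+\gamma PV^*,\qquad V^*(s)=\max_{a\in\mathcal C_\zeta(s)}Q^*_\zeta(s,a).\tag{3}$$
Averages and maxima are $1$-Lipschitz in the supremum norm, so the contraction principle gives a unique solution. Let $\mathcal A^*(s)\subseteq\mathcal C_\zeta(s)$ be the set of maximizers in (3).

**Lemma 3.1.** *Let $\sigma:\mathcal S\to\mathcal A$ be a deterministic stationary policy.*

(1) (Risk Bound). *If $w:\mathcal S\to[0,1]$ equals $1$ on $\mathcal S_u$ and $Pw(s,\sigma(s))\le w(s)$ for all $s$, then $h^\sigma\le w$.*

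(2) (Optimality). *If $\sigma(s)\in\mathcal A^*(s)$ for all $s$, then $\psi^\sigma=\psi^*$ and $\sigma$ solves (1) for every $\rho$.*

Appendix B.1 contains the proof. By part (2), $\psi^*$ is the SA-REF of a policy that is optimal from every state, which is how Fan et al. use it.

## 4. Convergence of the Learned Action Masks

In this section, we state the averaging lemma and apply it to the two learned tables.

Let $(\mathcal F_t)$ be a filtration. At time $t$, the learner has an $\mathcal F_t$-measurable pair $(s_t,a_t)$ and step size $\beta_t\in(0,1]$. It observes an $\mathcal F_{t+1}$-measurable successor $s'_t$, whose law given $\mathcal F_t$ is $P(\cdot\mid s_t,a_t)$. Within an episode $s_{t+1}=s'_t$, but restarts are allowed. Put
$$\alpha_t(s,a):=\beta_t\,\mathbb I[(s_t,a_t)=(s,a)].$$
The visitation and step-size conditions, assumed throughout this section, are that almost surely
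$$\sum_t\alpha_t(s,a)=\infty\quad\text{and}\quad\sum_t\alpha_t(s,a)^2<\infty\qquad\text{for every }(s,a).\tag{4}$$

### 4.1. A Fatou Inequality for Running Averages

Upper and lower limits of functions are taken pointwise.

**Lemma 4.1.** *On a single event of probability one, the following holds for every pair $(s,a)$ and every bounded sequence of functions $f_t:\mathcal S\to\mathbb R$. If real numbers $x_t$ satisfy*
$$x_{t+1}=(1-\alpha_t(s,a))\,x_t+\alpha_t(s,a)\,f_t(s'_t),$$
*then*
$$P(\liminf_t f_t)(s,a)\ \le\ \liminf_t x_t\ \le\ \limsup_t x_t\ \le\ P(\limsup_t f_t)(s,a).$$

Appendix B.2 contains the proof. The event is fixed before the functions are chosen, so the functions and their limits may depend on the entire sample path. All further reasoning about the learner takes place on one such path.

### 4.2. Safe Q-Learning with Learned Masks

The algorithm of Fan et al. starts from $\psi_0=0$ and any table $Q_0$. For a tolerance $\kappa>0$, put
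$$v_t(s):=\min_a\psi_t(s,a),\qquad \mathcal C_t(s):=\{a:\psi_t(s,a)\le v_t(s)+\kappa\},\qquad V_t(s):=\max_{a\in\mathcal C_t(s)}Q_t(s,a).$$
Only the entries of the visited pair change:
$$\psi_{t+1}(s_t,a_t)=(1-\beta_t)\psi_t(s_t,a_t)+\beta_t\max\{\mathbb I[s_t\in\mathcal S_u],\,v_t(s'_t)\},\tag{5}$$
$$Q_{t+1}(s_t,a_t)=(1-\beta_t)Q_t(s_t,a_t)+\beta_t\big(r(s_t,a_t)+\gamma V_t(s'_t)\big).\tag{6}$$
The learned action $\pi_t(s)$ is any maximizer of $Q_t(s,\cdot)$ over $\mathcal C_t(s)$.

**Theorem 4.2.** (Convergence of the SA-REF) *Under (4), $\psi_t\to\psi^*$ almost surely.*

Appendix B.3 contains the proof. The lower limit of $v_t$ satisfies the hypothesis of Lemma 3.1(1), so it is at least $\zeta$. If the upper limit exceeded $\zeta$, the states of largest excess would form a safe set closed under the safest actions. The estimates for those actions would then stay at zero, which rules out any excess.

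We can now state the main theorem.

**Theorem 4.3.** (Theorem 4.4 of Fan et al., 2025) *Assume (4), and suppose that*
$$\zeta(s)+\kappa<\psi^*(s,a)\qquad\text{for all } s \text{ and all } a\notin\mathcal C_\zeta(s).\tag{7}$$
*Then, almost surely:*

(1) *$\psi_t\to\psi^*$, and $\mathcal C_t=\mathcal C_\zeta$ for all large $t$;*

(2) *$Q_t\to Q^*_\zeta$;*

(3) *for all large $t$, $\pi_t(s)\in\mathcal A^*(s)$ at every state, and $\pi_t$ solves the MAXSAFE problem. In particular, if the policy $\pi^*_\zeta$ that is greedy in (3) is unique, then $\pi_t=\pi^*_\zeta$ for all large $t$.*

Appendix B.4 contains the proof. Condition (7) is slightly weaker than the original gap condition, which has $2\kappa$ in place of $\kappa$.

## 5. Conclusions

We have derived the convergence of safe Q-learning with optimal action masks from one inequality for running averages. A maximum principle handles the undiscounted table, and the inequality $e\le\gamma e$ handles the discounted one. The proof also explains how the algorithm selects the correct fixed point: an overestimate could persist only inside a safe trap, and zero initialization prevents one from arising there.

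## Impact Statement

This work concerns the limiting behavior of an existing tabular algorithm. It gives no guarantee of safety during training or under function approximation.

## A. Why Infinite Visitation is not Enough

This appendix justifies the formulation of Theorem 4.3. The proofs in Appendix B do not depend on it.

**Step sizes.** Read literally, the conditions of Fan et al. ask only that every pair be visited infinitely often, that $\sum_t\beta_t=\infty$, and that $\sum_t\beta_t^2<\infty$. These conditions do not suffice.

Take two safe states $x,y$ that alternate deterministically under a single action, starting at $x$. Let $r=1$, $\gamma=1/2$ and $Q_0=0$, so that $Q^*_\zeta=2$. Set $\beta_t=1/(t+1)$ for even $t$ and $\beta_t=2^{-t}$ for odd $t$. The literal conditions hold, and the gap condition is vacuous. Since $0\le Q_t\le2$, an update raises an entry by at most $2\beta_t$. The entry of $y$ therefore never exceeds $2\sum_{t\text{ odd}}2^{-t}=4/3$.

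Under a fixed behavior policy and a deterministic schedule, this kind of periodicity is the only way in which the literal conditions can hold while (4) fails. See Karandikar & Vidyasagar (2021) for related results on nonincreasing step sizes.

**Proposition A.1.** *Suppose that the literal conditions hold, that $(\beta_t)$ is deterministic, and that $Z_t=(s_t,a_t)$ is a time-homogeneous Markov chain with period $d$. Then (4) holds if and only if $\sum_n\beta_{j+nd}=\infty$ for each $j=0,\dots,d-1$. In particular, (4) holds if the chain is aperiodic or $(\beta_t)$ is nonincreasing.*

*Proof.* Infinite visitation makes the chain irreducible. Condition on $Z_0$. Each cyclic class is then occupied exactly at the times of one residue class modulo $d$, which proves necessity.

For sufficiency, fix a pair $z$ whose class is occupied at times $t\equiv j\pmod d$, and let $K$ be the transition matrix. There are a multiple $N$ of $d$ and a $\delta>0$ such that $K^N(z',z)\ge\delta$ for every $z'$ in that class. Choose $i\equiv j\pmod d$ such that the times $t_n=i+nN$ satisfy $\sum_n\beta_{t_n}=\infty$. By the martingale theorem stated in Appendix B, the series
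$$\sum_{n\ge1}\beta_{t_n}\big(\mathbb I[Z_{t_n}=z]-K^N(Z_{t_{n-1}},z)\big)$$
converges almost surely. The subtracted terms sum to infinity, so $\sum_n\beta_{t_n}\mathbb I[Z_{t_n}=z]=\infty$.

Finally, nonincreasing step sizes satisfy $d\sum_n\beta_{j+nd}\ge\sum_{t\ge j}\beta_t=\infty$. □

**Ties.** Take one safe state and two actions, with $r=1$, $\gamma=1/2$, $Q_0=0$ and $\beta_t=1/(t+2)$. Playing $a$ changes the error $e_t(a)=2-Q_t(a)$ to
$$(1-\beta_t)e_t(a)+\tfrac12\beta_t\min_b e_t(b)\ \in\ \big(0,\ (1-\beta_t/2)\,e_t(a)\big].$$
Repeating one action thus drives its error to zero, while the other error stays fixed and positive. Play each action until it is the unique greedy action and the step sizes of the current run sum to at least $1$, and then switch. Condition (4) holds, yet $\pi_t$ changes infinitely often. Hence Theorem 4.3(3) cannot promise a single limiting policy when there are ties.

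## B. Theoretical Proofs

We use the following form of martingale convergence (Williams, 1991, Section 12.13). *A square-integrable martingale $(M_t)$ converges almost surely to a finite limit on the event $\sum_t\mathbb E[(M_{t+1}-M_t)^2\mid\mathcal F_t]<\infty$.*

### B.1. Proof of Lemma 3.1

*Proof.* (1) Under $\sigma$, the expectation $\mathbb E\,w(S_n)$ is nonincreasing in $n$. Starting from $s$, we get
$$\Pr[S_n\in\mathcal S_u]\le\mathbb E\,w(S_n)\le w(s).$$
Since $\mathcal S_u$ is absorbing, the left side increases to $h^\sigma(s)$.

(2) By (2), the risk bound applies with $w=\zeta$. Hence $h^\sigma=\zeta$, so $\sigma$ is a safest policy and $\psi^\sigma=Ph^\sigma=\psi^*$.

Let $\mu$ be any safest policy for $\rho$, so that its unsafe probability is $\mathbb E\,\zeta(S_0)$. Given the history up to $S_n$, its unsafe probability is at least $\zeta(S_n)$. Therefore
$$0\ \ge\ \mathbb E^\mu[\zeta(S_n)-\zeta(S_0)]=\sum_{k<n}\mathbb E^\mu\big[\psi^*(S_k,A_k)-\zeta(S_k)\big].$$
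Each bracket on the right is nonnegative, so $A_k\in\mathcal C_\zeta(S_k)$ almost surely for every $k$. For any policy, telescoping (3) gives
$$\mathbb E\sum_k\gamma^kr(S_k,A_k)=\mathbb E\,V^*(S_0)+\sum_k\gamma^k\,\mathbb E\big[Q^*_\zeta(S_k,A_k)-V^*(S_k)\big].$$
The last sum is at most zero for $\mu$ and equals zero for $\sigma$. □

### B.2. Proof of Lemma 4.1

*Proof.* For each triple $(s,a,y)$, the partial sums of
$$\sum_t\alpha_t(s,a)\big(\mathbb I[s'_t=y]-P(y\mid s,a)\big)$$
form a martingale whose increments are at most $\alpha_t(s,a)\le1$ in absolute value. By (4), the series converges almost surely. Fix a path on which (4) holds and these finitely many series all converge.

Fix $(s,a)$, and abbreviate $\alpha_t=\alpha_t(s,a)$ and $Pf=Pf(s,a)$. By linearity, for *every* $f:\mathcal S\to\mathbb R$ the tails
$$R_t:=\sum_{k\ge t}\alpha_k\big(f(s'_k)-Pf\big)$$
exist and tend to zero. Take $f=\limsup_tf_t$ and set $z_t:=x_t+R_t-Pf$. Then
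$$z_{t+1}=(1-\alpha_t)z_t+\alpha_t\big[R_t+f_t(s'_t)-f(s'_t)\big].$$
Let $\varepsilon>0$. Since $\mathcal S$ is finite, the bracket is at most $\varepsilon$ from some time $T$ on. As $\sum_k\alpha_k=\infty$,
$$z_t-\varepsilon\ \le\ (z_T-\varepsilon)\prod_{k=T}^{t-1}(1-\alpha_k)\ \longrightarrow\ 0.$$
Thus $\limsup_tz_t\le0$, that is, $\limsup_tx_t\le Pf$. Applying this to $-x_t$ and $-f_t$ gives the lower bound. □

### B.3. Proof of Theorem 4.2

*Proof.* Fix a path on which Lemma 4.1 holds and every observed transition has positive probability. Almost every path qualifies. By induction, $0\le\psi_t\le1$. Put
$$\underline v:=\liminf_tv_t,\qquad \overline v:=\limsup_tv_t.$$
At an unsafe state the target in (5) is $1$. Lemma 4.1 with $f_t=1$ gives $\psi_t\to1$ there, so $\underline v=\overline v=1$ on $\mathcal S_u$. At any other state the target is $v_t(s'_t)$, and the lemma with $f_t=v_t$ gives
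$$P\underline v\ \le\ \liminf_t\psi_t\ \le\ \limsup_t\psi_t\ \le\ P\overline v.\tag{8}$$
This also holds at unsafe states, where all four terms equal $1$. Since $\psi^*=P\zeta$, it suffices to prove that $\underline v\ge\zeta$ and $\overline v\le\zeta$.

**Lower bound.** A lower limit commutes with a finite minimum, so (8) gives
$$\underline v(s)=\min_a\liminf_t\psi_t(s,a)\ \ge\ \min_aP\underline v(s,a).$$
Let $\sigma(s)$ attain the last minimum. Lemma 3.1(1) yields $\underline v\ge h^\sigma\ge\zeta$.

**Upper bound.** Suppose that $m:=\max_s(\overline v(s)-\zeta(s))>0$, and let $D$ be the set of maximizers. It contains no unsafe state. For each $s\in D$, choose $b_s\in\mathcal C_\zeta(s)$. Then $\zeta(s)=P\zeta(s,b_s)$ and $v_t(s)\le\psi_t(s,b_s)$, so (8) gives
$$m=\overline v(s)-\zeta(s)\ \le\ P(\overline v-\zeta)(s,b_s)\ \le\ m.$$
Equality forces every possible successor of $(s,b_s)$ to lie in $D$.

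The entries $\psi_t(s,b_s)$ with $s\in D$ are all zero at time $0$. If they are all zero at time $t$, then $v_t=0$ on $D$, so an update of any of them has target zero. By induction they are zero forever. Hence $\overline v=0$ on $D$, which contradicts $m>0$. □

### B.4. Proof of Theorem 4.3

*Proof.* We stay on the path fixed in Appendix B.3.

(1) By Theorem 4.2, $\psi_t(s,a)-v_t(s)\to\psi^*(s,a)-\zeta(s)$. This limit is $0<\kappa$ if $a\in\mathcal C_\zeta(s)$, and it exceeds $\kappa$ otherwise, by (7). There are finitely many pairs, so $\mathcal C_t=\mathcal C_\zeta$ for all large $t$.

(2) By induction on (6),
$$\|Q_t\|_\infty\le\max\{\|Q_0\|_\infty,\ \|r\|_\infty/(1-\gamma)\}.$$
Hence $e:=\limsup_t\|Q_t-Q^*_\zeta\|_\infty$ is finite. Once the masks agree, $\|V_t-V^*\|_\infty\le\|Q_t-Q^*_\zeta\|_\infty$, so
$$V^*-e\ \le\ \liminf_tV_t\ \le\ \limsup_tV_t\ \le\ V^*+e.$$
Apply Lemma 4.1 with $x_t=Q_t(s,a)$ and $f_t=r(s,a)+\gamma V_t$. Since $Q^*_\zeta=r+\gamma PV^*$, it gives
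$$\limsup_t|Q_t(s,a)-Q^*_\zeta(s,a)|\le\gamma e.$$
Maximizing over the finitely many pairs yields $e\le\gamma e$, so $e=0$.

(3) Every action in $\mathcal C_\zeta(s)\setminus\mathcal A^*(s)$ has a strictly smaller $Q^*_\zeta$-value than the actions in $\mathcal A^*(s)$. For large $t$, the same is true of its $Q_t$-value, and $\mathcal C_t=\mathcal C_\zeta$. Then $\pi_t(s)\in\mathcal A^*(s)$ for every $s$, and $\pi_t$ is optimal by Lemma 3.1(2). □
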